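# The Price of Decaying Steps: Lower Bounds for Monotone Coordinate-wise Step-sizes and the Gain from Resetting Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonically Decreasing Coordinate-wise Step-sizes (MDCS) were proposed by Tao et al. as a repair for sign-based attacks. They give error $O(1/\sqrt T)$ after $T$ iterations on a concave loss over an $L_\infty$ ball. The classical proof that this rate is optimal needs the dimension $d$ to grow with $T$, and in fixed dimension general methods converge exponentially. In this paper, we show that monotonicity itself is the obstacle. On concave Lipschitz losses, possibly nonsmooth, the best deterministic momentum-free MDCS method has normalized worst-case error $\Theta(\sqrt{d/T})$ for all $T\ge d\ge2$. This holds even with adaptive, arbitrarily large step-sizes and an arbitrary output. We then allow the step-sizes to increase at $K$ iterations. For $K\ge Cd\log d$, with $C$ an absolute constant, and $T\ge64d^2(K+1)$, the best error becomes $e^{-\Theta(K/d)}/\sqrt T$. For $d\ge3$, we also prove an $\Omega(\sqrt{d/T})$ bound for all iterates and averages of methods with momentum bounded away from one and bounded initial step-sizes, including MDCS-MI.

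## 1. Introduction

An $L_\infty$ adversarial attack maximizes a loss over a small cube around the input. Tao, Dai, Huang and Tao [1] observed that sign-based attacks such as MI-FGSM [2] are gradient methods with one step-size per coordinate, and that these step-sizes fluctuate. Their MDCS strategy forces each step-size to be non-increasing, as in AdaGrad [3] and AMSGrad [4]. They prove that the resulting attack, MDCS-MI, has error $O(1/\sqrt T)$ on concave losses, and they call this rate optimal.

The classical lower bound does not justify that description. It requires a dimension of order at least $T$ [5], whereas the explicit estimate in [1] improves on the trivial one only when $T>d^2$. In that range, cutting-plane methods reach error $e^{-\Omega(T/d)}$ [6, 7]. So an exponential gap separates the MDCS guarantee from the general lower bound.

It is natural to hope that a better MDCS rule closes this gap. By lowering some step-sizes faster than others, a rule can rotate its update within the orthant of the gradient. In fact, a rule that knew the solution could come arbitrarily close to the optimal value in $d+1$ iterations (Section 3). A lower bound for the whole class must therefore limit both how the iterates can move and what the method can learn.

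We prove such a bound, and we measure how it weakens when monotonicity is relaxed. Call an iteration a *reset* if some step-size increases in it. Our results concern concave, possibly nonsmooth losses with exact first-order information.

- The minimax error of deterministic momentum-free MDCS methods is $\Theta(\sqrt{d/T})$ for every $T\ge d\ge2$. To our knowledge, the best earlier lower bound for this class in fixed dimension was the general bound $e^{-O(T/d)}$ of [5].
- For the same methods in fixed dimension $d\ge2$, the rate $o(1/\sqrt T)$ is attainable exactly when the permitted number of resets tends to infinity. For $a>0$, the rate $T^{-1/2-a}$ takes $\Theta(ad\log T)$ resets.
- For $T\ge d\ge3$, one explicit loss forces error $\Omega(\sqrt{d/T})$ on all MDCS sequences with a given bound on the initial step-sizes and a given bound below one on the momentum. Hence the order in $T$ proved in [1] is sharp for MDCS-MI already in dimension three.

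## 2. Related Work

We first recall the problem and the optimizer. Given an input $\boldsymbol x\in\mathbb R^d$, the attacker solves
$$\max_{\boldsymbol z\in\mathbf Q}J(\boldsymbol z),\qquad \mathbf Q=\{\boldsymbol z:\|\boldsymbol z-\boldsymbol x\|_\infty\le\epsilon\}.$$
MDCS-MI [1, Algorithm 1] starts at $\boldsymbol x$ with zero momentum and $d_{0,i}=1$, and iterates
$$
\begin{aligned}
\boldsymbol m_{t+1}&=\beta_t\boldsymbol m_t+\nabla J(\boldsymbol x_t^{adv})/\|\nabla J(\boldsymbol x_t^{adv})\|_1,\\
d_{t,i}&=\min\{1/|m_{t+1,i}|,\ d_{t-1,i}\},\\
\boldsymbol x^{adv}_{t+1}&=\mathrm{Clip}(\boldsymbol x_t^{adv}+\alpha_t\,\boldsymbol d_t\odot\boldsymbol m_{t+1}).
\end{aligned}\tag{1}
$$
Here $\odot$ is the entrywise product. $\mathrm{Clip}$ is entrywise clipping to the cube, which equals the projection in any diagonal metric. The theorem of [1] takes $\alpha_t=\gamma/\sqrt t$ and $\beta_t=\beta\lambda^{t-1}$ with $\beta,\lambda\in(0,1)$, and concerns the averaged iterate.

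The standard lower bounds of order $1/\sqrt T$ draw their strength from high dimension [5, 8], or from noisy or changing losses [9]. In fixed dimension with exact subgradients, the closest work we know is that of Beretta et al. [10]. They determine the minimax last-iterate error for a constant scalar step-size in Euclidean geometry. Vaswani et al. [11] prove an $\Omega(1/T)$ bound on the logistic loss for a family containing AdaGrad and AMSGrad with suitable parameters. Neither result covers arbitrary monotone coordinate-wise rules.

Our proofs borrow three ideas. The first is a narrow diagonal valley, which Karimireddy et al. [12] used against sign descent and Parshakova et al. [13] used against signed momentum. The second is the resisting oracle of Nemirovski and Yudin [5], with offsets that keep its answers valid on small balls, as in Guzmán and Nemirovski [14]. Lemma 9 adapts this technique. The third is the center-of-gravity method [6, 7], which drives our upper bound. Kunstner et al. [15] also combine cutting planes with per-coordinate step-sizes, but they cut in the space of preconditioners for smooth problems.

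## 3. The Limits of MDCS

We begin with momentum-free methods, then add resets, and finally treat momentum. The proofs are in the Supplementary Material.

**Assumption 1.** $J$ is concave. At each point of $\mathbf Q$, an oracle returns the value of $J$ and a supergradient of $L_1$-norm at most $M$. The answer depends only on the point.

Replace $J$ by $f(\boldsymbol z)=-J(\boldsymbol x+\epsilon\boldsymbol z)/(M\epsilon)$. From now on, we minimize a convex $f$ on $\mathbf Q=[-1,1]^d$, and the subgradients satisfy $\|\boldsymbol g(\boldsymbol z)\|_1\le1$. The *error* of $\boldsymbol z$ is $f(\boldsymbol z)-\min_{\mathbf Q}f$. Multiplying it by $M\epsilon$ restores the original units.

A *coordinate-wise method* starts at $\boldsymbol x_1=\boldsymbol 0$. For $t=1,\dots,T$, it queries $\boldsymbol x_t$ and sets
$$\boldsymbol x_{t+1}=\mathrm{Clip}(\boldsymbol x_t-\boldsymbol h_t\odot\boldsymbol g(\boldsymbol x_t)).\tag{2}$$
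The vector $\boldsymbol h_t\in(0,\infty)^d$ may be any deterministic function of the first $t$ answers. The output $\hat{\boldsymbol x}\in\mathbf Q$ may be any deterministic function of all $T$ answers.

Iteration $t\ge2$ is a *reset* if $h_{t,i}>h_{t-1,i}$ for some $i$. Let $\mathcal E(d,T,K)$ be the infimum of the worst-case error over methods that make at most $K$ resets on every instance. The methods may depend on $d$, $T$ and $K$. MDCS is the case $K=0$.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all $T\ge d\ge2$ and $K\ge0$,*
$$\mathcal E(d,T,K)\ \ge\ c_0\,(K+1)^{-7/2}\,e^{-25K/d}\,\sqrt{d/T}.$$

The hard loss is built from valleys along diagonals $u=v$, whose downhill direction is visible only very near the floor. Landing on the floor forces the step-sizes to be bounded. After that, steering along the valley must be paid for by lowering them, and each further look at the floor costs a constant fraction of what remains, until the step-sizes are tiny. Thus, between resets, the method sees only one small patch of the floor.

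Algorithm 1 shows that the exponential gain in $K/d$ can be achieved. Each phase runs a virtual sequence $\boldsymbol y$ from the centroid of a set $S$ of candidate solutions. A coordinate of the true iterate keeps a large step-size until it can jump onto $\boldsymbol y$, and then follows $\boldsymbol y$ with a small one.

> **Algorithm 1: MDCS with $K$ resets**
>
> **Parameters:** $N=\lfloor T/(K+1)\rfloor$, $\ D=16\sqrt d\,e^{-K/(3d)}$, $\ \delta=D/\sqrt N$, $\ H=\delta+4d/\delta$.
>
> Set $\boldsymbol x=\boldsymbol 0$ and $S=\mathbf Q$. Run the following phase $K+1$ times.
>
> 1. Let $\boldsymbol c$ be the centroid of $S$. Set $\boldsymbol y=\boldsymbol c$ and $\boldsymbol\xi=\boldsymbol 0$, and unlock all coordinates.
> 2. Query $\boldsymbol g=\boldsymbol g(\boldsymbol x)$. For each locked $i$, set $h_i=\delta$.
> 3. For each unlocked $i$: if some $h_i\in[\delta,H]$ solves $x_i-h_ig_i=y_i-\delta g_i$, use it and lock $i$. Otherwise set $h_i=H$.
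> 4. Set $\boldsymbol x\leftarrow\mathrm{Clip}(\boldsymbol x-\boldsymbol h\odot\boldsymbol g)$ and $\boldsymbol y'=\mathrm{Clip}(\boldsymbol y-\delta\boldsymbol g)$.
> 5. If line 3 locked no coordinate, add $\boldsymbol y'-\boldsymbol y$ to $\boldsymbol\xi$. In either case, set $\boldsymbol y\leftarrow\boldsymbol y'$.
> 6. Return to line 2, unless the phase has made $N$ queries or $\|\boldsymbol y-\boldsymbol c\|_2\ge D$.
> 7. Replace $S$ by $\{\boldsymbol z\in S:\langle\boldsymbol\xi,\boldsymbol z-\boldsymbol c\rangle\ge0\}$.
>
> **Output:** the queried point with the smallest value.

**Theorem 3.** *If $T\ge64d^2(K+1)$, Algorithm 1 makes at most $T$ queries and $K$ resets, and its error under Assumption 1 is at most*
$$46\,(K+1)^{1/2}\,e^{-K/(3d)}\,\sqrt{d/T}.$$

**Corollary 4.** *Let $d\ge2$. The constant $C$ and the constants in $\Theta(\cdot)$ below are absolute.*

1. *For all $T\ge1$, $\ \mathcal E(d,T,0)=\Theta(\min\{1,\sqrt{d/T}\})$.*
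2. *If $K\ge Cd\ln d$ and $T\ge64d^2(K+1)$, then $\mathcal E(d,T,K)=e^{-\Theta(K/d)}/\sqrt T$.*
3. *For fixed $d$, $\ \mathcal E(d,T,K_T)=o(1/\sqrt T)$ if and only if $K_T\to\infty$.*
4. *For fixed $d$ and $a>0$, and all large $T$, the least $K$ with $\mathcal E(d,T,K)\le T^{-1/2-a}$ lies between $\frac1{26}ad\ln T$ and $4ad\ln T$.*

MDCS-MI also uses momentum and normalized gradients. To include both, consider
$$\boldsymbol m_t=\beta_t\boldsymbol m_{t-1}+\pi_t\,\boldsymbol g(\boldsymbol x_t),\qquad \boldsymbol x_{t+1}=\mathrm{Clip}(\boldsymbol x_t-\boldsymbol h_t\odot\boldsymbol m_t),\tag{3}$$
with $\boldsymbol m_0=\boldsymbol x_1=\boldsymbol 0$.

**Assumption 5.** For given $B\ge2$ and $H\ge1$, we have $\beta_t\in[0,1-1/B]$, $\pi_t\in[1/B,1]$, and $H\ge h_{1,i}\ge h_{2,i}\ge\dots>0$ for all $t$ and $i$.

**Theorem 6.** *For all $T\ge d\ge3$, $B\ge2$ and $H\ge1$, there is a piecewise linear convex $f$ with an oracle satisfying $\frac12\le\|\boldsymbol g\|_1\le1$ and the following property. For every sequence (3) obeying Assumption 5, every point in the convex hull of $\boldsymbol x_1,\dots,\boldsymbol x_{T+1}$ has error at least*
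$$\frac{10^{-4}}{HB^6}\sqrt{d/T}.$$

Several remarks are in order.

- Theorem 6 covers MDCS-MI whenever $\beta_t\le\beta<1$ and $\alpha_t$ is non-increasing. After normalization, (1) becomes (3) with $\pi_t=1/(2\|\boldsymbol g(\boldsymbol x_t)\|_1)$ and $\boldsymbol h_t=2\alpha_t\boldsymbol d_t/\epsilon$. One takes $B=\max\{2,1/(1-\beta)\}$ and $H=\max\{1,2\alpha_1/\epsilon\}$.
- The parameters in Theorem 6 may be random, or chosen with full knowledge of $f$. A statement of this kind needs a bound on the initial step-sizes. Indeed, run one phase of Algorithm 1 with $\boldsymbol c$ equal to a minimizer and with $\delta$ arbitrarily small. By (6) below, one of its first $d+1$ queries has error at most $(d+1)\delta$.
- Our hard losses have kinks, where the oracle makes a fixed choice. For any given deterministic method that sees only gradients, such as MDCS-MI, the bound of Theorem 6 also holds on a $C^\infty$ loss (Section 7).
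- These are worst-case statements about the number of queries. The constants are not optimized and say little about ten-step attacks. Algorithm 1 computes centroids and is not offered as a practical attack.

## 4. Conclusion

Within deterministic momentum-free MDCS, no rule improves on constant-step projected gradient ascent by more than an absolute factor in the worst case, in any dimension $d\ge2$. Occasional resets remove this barrier, with a gain exponential in $K/d$. The barrier also holds for MDCS-MI in the setting of [1]. We leave open the polynomial factor in $K$ when $1\ll K\ll d\log d$, momentum tending to one, and momentum combined with unbounded initial step-sizes.

---

# Supplementary Material

## 5. Lower Bound Analysis of MDCS

Throughout, $\operatorname{sgn}0=+1$. Consider two coordinates $(u,v)$ with positive step-sizes $a_t,b_t$, and write
$$r_t=u_t-v_t,\qquad \eta_t=a_t+b_t,\qquad \theta_t=\frac{b_t}{\eta_t},\qquad \mu_t=\frac{a_tb_t}{\eta_t}.$$
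If $a_t$ and $b_t$ are non-increasing, so are $\eta_t$ and $\mu_t$. An unclipped descent step with gradient, or momentum, $(\omega_t,\ \nu_t-\omega_t)$ satisfies
$$r_{t+1}-r_t=-\eta_t\omega_t+b_t\nu_t,\qquad v_{t+1}-v_t=-\theta_t(r_{t+1}-r_t)-\mu_t\nu_t.\tag{4}$$

Step $s$ is a *crossing* if $\operatorname{sgn}r_{s+1}\ne\operatorname{sgn}r_s$. Split each crossing into the moves $r_s\to0$ and $0\to r_{s+1}$. This cuts a path $r_{t_0},\dots,r_{t_1}$ into *excursions*, each on one side of zero. The *height* of an excursion is its initial value of $|r|$ plus the sum of all increases of $|r|$ along it.

**Lemma 7.** *Let $a_t,b_t$ be non-increasing with $\eta_{t_0}\le\bar\eta$. Suppose that the first excursion has height at most $\Lambda\bar\eta$, and that the excursion opened by each crossing $s$ has height at most $\Lambda\eta_s$. Then $|r_t|\le\Lambda\bar\eta$ along the path, and*
$$\Big|\sum_{t=t_0}^{t_1-1}\theta_t(r_{t+1}-r_t)\Big|\le4\Lambda\bar\eta.$$

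*Proof.* The first claim is immediate. For the second, give both halves of a crossing $s$ the weight $\theta_s$. In an excursion, the outward moves and the inward moves have opposite signs, and each kind has total length at most the height. Since $0\le\theta_t\le1$, the first and last excursions contribute at most $\Lambda\bar\eta$ each.

Any other excursion runs between consecutive crossings $s<s'$. Its moves sum to zero, so we may replace $\theta_t$ by $\theta_t-\theta_s$. Their total length is at most $2\Lambda\eta_s$. For $s\le t\le s'$,
$$\eta_s(\theta_t-\theta_s)=(\eta_s-\eta_t)\theta_t-(b_s-b_t)$$
is a difference of two numbers in $[0,\eta_s-\eta_{s'}]$. So this excursion contributes at most $2\Lambda(\eta_s-\eta_{s'})$. These bounds telescope to at most $2\Lambda\bar\eta$. ∎

For the rest of this section, fix $0<\kappa\le1/100$ and an integer $N\ge1$, and put
$$\delta=\frac{\kappa^2}{2\sqrt N},\qquad w=\frac\delta\kappa.$$
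A step of the pair, clipped to $[-1,1]^2$, is called

- *blind* if $\omega_t=r_t+2\kappa\operatorname{sgn}r_t$ and $\nu_t=0$;
- *informative* if $\omega_t=r_t+\kappa\operatorname{sgn}r_t$, $\ |\nu_t|\le\delta$ and $|r_t|\le w$.

**Lemma 8.** *Let a pair make at most $N$ steps, numbered from $0$, with non-increasing step-sizes. Suppose that each step is blind or informative, and that step $0$ ends with $|r_1|\le w$ and $|v_1|\le3/4$. Then $|v_t-v_1|\le9\kappa$ for all $t\ge1$.*

*Proof.* Step $0$ ends in the interior of the square, so it is not clipped. By (4),
$$\eta_0(|r_0|+\kappa-\delta)\le|r_0|+w.$$
Since $w\le\kappa-\delta$, we get $\eta_t\le\eta_0\le1$ for all $t$.

We first analyze the later steps without clipping. Then
$$r_{t+1}=(1-\eta_t)r_t-\eta_t\kappa_t\operatorname{sgn}r_t,$$
where $\kappa_t=2\kappa$ for a blind step and $|\kappa_t-\kappa|\le\delta$ for an informative one. A non-crossing step therefore does not increase $|r|$, and a crossing $s$ ends with $|r_{s+1}|\le2\kappa\eta_s$. Lemma 7 applies from time $1$ with $\Lambda=2\kappa$ and $\bar\eta=1$. With (4), it gives $|r_t|\le2\kappa$ and
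$$|v_t-v_1|\le8\kappa+\delta\sum_{\substack{1\le s<t\\ s\text{ informative}}}\eta_s.\tag{5}$$

To bound the sum, put $\rho_t=2\kappa\eta_t/(2-\eta_t)$. This sequence is non-increasing, and $\kappa\eta_t\le\rho_t\le2\kappa\eta_t$. A blind step applies to $|r_t|$ the map $z\mapsto|(1-\eta_t)z-2\kappa\eta_t|$, which is 1-Lipschitz and fixes $\rho_t$. Hence
$$\big||r_{t+1}|-\rho_t\big|\le\big||r_t|-\rho_t\big|\qquad\text{for blind }t.$$
After an informative step $s$, the value $|r_{s+1}|$ is within $w+\delta\le2w$ of $\kappa\eta_s$. Hence
$$\big||r_{s+1}|-\rho_s\big|\le\rho_s/2+2w.$$
Let $s'$ be the next informative step. Chaining these inequalities and using $|r_{s'}|\le w$ gives
$$\rho_{s'}-w\le\rho_s/2+2w+(\rho_s-\rho_{s'}),\qquad\text{that is,}\qquad\rho_{s'}\le\tfrac34\rho_s+\tfrac32w.$$
So the informative steps, counted by $j=0,1,\dots$, have $\rho\le2\kappa(3/4)^j+6w$. Since $\eta_s\le\rho_s/\kappa$, the last term of (5) is at most
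$$8\delta+6N\delta^2/\kappa^2\le\tfrac{11}2\kappa^2\le\kappa.$$

This proves the bound as long as no clipping has occurred. It also applies to the next point before clipping, whose coordinates thus have absolute value at most $3/4+11\kappa<1$. By induction, clipping never occurs. ∎

The next lemma builds the floor of the valley so that inspecting a few small cubes does not locate its minimum.

**Lemma 9.** *Let $n,L\ge1$ be integers, $I=[1/4,3/4]^n$ and $R=4^{-L}/(24n)$. Let points $\boldsymbol q_1,\dots,\boldsymbol q_{nL}$ arrive one at a time, and put*
$$U_k=(\mathbb R^n\setminus I)\cup\bigcup_{j\le k}\{\boldsymbol v:\|\boldsymbol v-\boldsymbol q_j\|_\infty\le R\}.$$
*By successively adding affine pieces to a maximum, one can build convex functions $\phi_0\le\dots\le\phi_{nL}=\phi$, with $\phi_k$ depending only on $\boldsymbol q_1,\dots,\boldsymbol q_k$, such that:*

1. *Every piece has gradient of $L_1$-norm at most $1$. Also $\phi\le1$ on $[-1,1]^n$, and $\phi\le0$ at some point of $I$.*
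2. *On $U_k$, we have $\phi_k\ge256^{-L}/12$, and every piece added later is strictly below $\phi_k$.*

*Proof.* Divide the points into $L$ levels of $n$ points each. Level $\ell$ has slope $\sigma_\ell=64^{-\ell}$, radius $R_\ell=4^{-\ell}/2$ and a center $\boldsymbol c_\ell$, with $\boldsymbol c_1=(\frac12,\dots,\frac12)$. Write $D_\ell(\boldsymbol v)=\|\boldsymbol v-\boldsymbol c_\ell\|_\infty$. For $\ell\le L$, as soon as $\boldsymbol c_\ell$ is known, add the $2n$ pieces of the barrier
$$W_\ell=3\sigma_\ell(D_\ell-R_\ell).$$
In particular, $\phi_0=W_1$.

When the $j$-th point $\boldsymbol q$ of level $\ell$ arrives, let $i_j$ maximize $|q_i-c_{\ell,i}|$ among the indices not yet used at this level. Put $s_j=\operatorname{sgn}(q_{i_j}-c_{\ell,i_j})$ and add
$$\psi_{\ell,j}(\boldsymbol v)=\sigma_\ell\Big(s_j(v_{i_j}-c_{\ell,i_j})+\frac{R_\ell}2-\frac{jR_\ell}{4n}\Big).$$
After $n$ points, set $\boldsymbol c_{\ell+1}=\boldsymbol c_\ell-\frac34R_\ell\sum_js_j\boldsymbol e_{i_j}$.

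The cubes $\{D_\ell\le R_\ell\}$ are nested, and all pieces of level $\ell$ are non-positive on the next cube. Thus $\phi(\boldsymbol c_{L+1})\le0$. Nesting also gives $D_m+R_m\le D_\ell+R_\ell$ for $m\ge\ell$. Consequently,

- every $\psi_{\ell,j}$ is at most $\sigma_\ell(D_\ell+R_\ell)$;
- every piece of a level after $\ell$ is at most $\frac3{64}\sigma_\ell(D_\ell+R_\ell)$.

All slopes are at most $3/64$, and $D_1+R_1\le2$ on $[-1,1]^n$. Part 1 follows.

For part 2, first suppose that $D_\ell(\boldsymbol v)>2R_\ell$. Then $W_\ell>\sigma_\ell(D_\ell+R_\ell)$, so $W_\ell$ exceeds $\sigma_\ell R_\ell$ and all pieces added after it. For $\ell=1$, this covers the complement of $I$.

It remains to treat $\boldsymbol v$ within $R$ of the $j$-th point of level $\ell$, with $D_\ell(\boldsymbol v)\le2R_\ell$. Since $R\le R_\ell/(12n)$,
$$\psi_{\ell,j}(\boldsymbol v)\ge\sigma_\ell(R_\ell/4-R)\ge\sigma_\ell R_\ell/6\ge256^{-L}/12.$$
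Pieces of later levels are at most $\frac9{64}\sigma_\ell R_\ell<\sigma_\ell R_\ell/6$. For $j'>j$, the choice of $i_j$ gives
$$\psi_{\ell,j'}(\boldsymbol v)-\psi_{\ell,j}(\boldsymbol v)\le\sigma_\ell\big(2R-R_\ell/(4n)\big)<0.\qquad∎$$

*Proof of Theorem 2.* Fix a method with at most $K$ resets, and set
$$n=\min\{K+1,\lfloor d/2\rfloor\},\qquad L=\Big\lceil\frac{K+2}n\Big\rceil,\qquad p=\Big\lfloor\frac d{2n}\Big\rfloor,\qquad N=\Big\lfloor\frac Tp\Big\rfloor.$$
Take $R$ from Lemma 9 and $\kappa=R/9$, with $\delta$ and $w$ as above.

**The loss.** Form $p$ disjoint groups of $2n$ coordinates. For a group $(\boldsymbol u,\boldsymbol v)\in[-1,1]^{2n}$, write $\boldsymbol r=\boldsymbol u-\boldsymbol v$ and
$$F_\phi(\boldsymbol u,\boldsymbol v)=\tfrac12\|\boldsymbol r\|_2^2+\kappa\|\boldsymbol r\|_1+\max\{\kappa\|\boldsymbol r\|_1,\ \delta\phi(\boldsymbol v)\}.$$
Each group receives its own $\phi$ from Lemma 9. The loss $f$ is the largest of the $p$ group values, divided by $5n$. It is convex and has minimum $0$.

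The oracle *selects* the first maximizing group and uses the first active branch of its inner maximum. It differentiates $|r_i|$ as $\operatorname{sgn}r_i$, and $\phi$ through its earliest active piece. Its subgradient has $L_1$-norm at most $(2n(2+2\kappa)+\delta)/(5n)\le1$.

Only the selected group moves. Since $\phi\le1$, the second branch is used only when $\|\boldsymbol r\|_1\le w$. After absorbing the factor $1/(5n)$ into the step-sizes, every pair $(u_i,v_i)$ of the selected group therefore makes a blind or an informative step.

**The adversary.** For each group, keep the current $\phi_k$ and $U_k$. Once a group has been selected $N+1$ times, complete its $\phi$ with arbitrary points and call it *finished*.

Whenever the method presents a query or its output, inspect each unfinished group. If $\|\boldsymbol r\|_1\le w$ and $\boldsymbol v\notin U_k$, give $\boldsymbol v$ to Lemma 9 as that group's next point. Then answer with the current functions.

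These answers agree with every later completion. If $\|\boldsymbol r\|_1>w$, the group's value and subgradient do not depend on $\phi$. Otherwise $\boldsymbol v$ now lies in $U_k$, and part 2 of Lemma 9 applies. So the run is always a run on a true instance. Its steps split into at most $K+1$ *phases*, each with non-increasing step-sizes.

**Counting the points.** We must check that no group needs more than $nL$ points. The first query needs none, because $\boldsymbol 0\notin I$.

Suppose that $\boldsymbol x_{t+1}$ supplies a new point $\boldsymbol q$ to a group. The group must have moved at step $t$, since its previous position had already been inspected. Moreover, $\boldsymbol q\in I$ and $\|\boldsymbol r\|_1\le w$. Apply Lemma 8 to each of its pairs. Step $t$ serves as step $0$, and the group's later selections in the same phase serve as the remaining steps. While the group is unfinished, there are at most $N$ such steps.

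Every later iterate produced in this phase thus has $\|\boldsymbol v-\boldsymbol q\|_\infty\le9\kappa=R$ while the group is unfinished, and supplies no new point. So each phase supplies at most one point, and the output supplies at most one more. The total is at most $K+2\le nL$.

**The error.** Some group is selected at most $N$ times and stays unfinished. At the output, this group has either $\|\boldsymbol r\|_1>w$, giving $F_\phi\ge\delta$, or $\boldsymbol v\in U_k$, giving $F_\phi\ge\delta\,256^{-L}/12$. Using $\kappa=4^{-L}/(216n)$ and $N\le4nT/d$, we obtain
$$f(\hat{\boldsymbol x})\ \ge\ \frac{\delta\,256^{-L}}{60n}\ \ge\ \frac{2^{-12L}}{240\cdot216^2\,n^{7/2}}\sqrt{\frac dT}.$$
If $n=K+1$, then $L=2$. Otherwise $n\ge d/3$ and $L\le3K/d+3$. In both cases, $2^{-12L}\ge2^{-36}e^{-25K/d}$. Since $n\le K+1$, the theorem follows. ∎

## 6. Convergence Analysis of MDCS with Resets

We use Grünbaum's theorem [16]: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

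*Proof of Theorem 3.* Within a phase, each coordinate's step-size equals $H$ until it is locked, then takes one value in $[\delta,H]$, and then equals $\delta$. Resets therefore occur only at the $K$ changes of phase. The number of queries is at most $(K+1)N\le T$.

Call an iteration *regular* if it locks no coordinate. A phase has at most $d$ other iterations. In a regular iteration, each locked coordinate has $x_i=y_i$. If an unlocked coordinate has $g_i(x_i-y_i)>0$, the solution $\delta+(x_i-y_i)/g_i$ in line 3 must exceed $H$. This gives $|g_i|<2/(H-\delta)$, and so $g_i(x_i-y_i)<\delta/d$. Every regular iteration thus satisfies
$$\langle\boldsymbol g,\boldsymbol x-\boldsymbol y\rangle\le\delta.\tag{6}$$

Let $\boldsymbol x^*$ be a minimizer, and suppose that every query has error greater than $2\delta$. In a regular iteration, convexity and (6) give $\langle\boldsymbol g,\boldsymbol y-\boldsymbol x^*\rangle>\delta$. Clipping is non-expansive and $\|\boldsymbol g\|_2\le1$, so
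$$\|\boldsymbol y'-\boldsymbol x^*\|_2^2\le\|\boldsymbol y-\boldsymbol x^*\|_2^2-\delta^2.$$
Equivalently,
$$2\langle\boldsymbol y'-\boldsymbol y,\ \boldsymbol x^*-\boldsymbol c\rangle\ \ge\ \delta^2+\|\boldsymbol y'-\boldsymbol c\|_2^2-\|\boldsymbol y-\boldsymbol c\|_2^2.\tag{7}$$

By the stopping rule, the right side of (7), summed over all iterations of a phase, is at least $D^2$. In any single iteration it is at most $2\delta^2+2D\delta\le4D\delta$. Since $N\ge64d^2$, we have $d\delta\le D/8$. Summing (7) over the regular iterations therefore gives
$$2\langle\boldsymbol\xi,\boldsymbol x^*-\boldsymbol c\rangle\ge D^2-4dD\delta\ge D^2/2.$$
Also $\|\boldsymbol\xi\|_2\le D+\delta+d\delta\le2D$. Hence $\boldsymbol\xi\ne\boldsymbol 0$, and line 7 keeps every point within Euclidean distance $D/8$ of $\boldsymbol x^*$.

The diameter of $\mathbf Q$ is $2\sqrt d$, so the final $S$ contains $\boldsymbol x^*+e^{-K/(3d)}(\mathbf Q-\boldsymbol x^*)$. Comparing volumes with Grünbaum's theorem yields
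$$e^{-K/3}\le(1-1/e)^{K+1}.$$
This is false, because $1-1/e<e^{-1/3}$. So some query has error at most $2\delta$. The bound follows from $N\ge T/(2(K+1))$ and $32\sqrt2<46$. ∎

*Proof of Corollary 4.* The quantity $\mathcal E$ is non-increasing in $T$ and $K$, and the output $\boldsymbol 0$ has error at most $1$. With a constant scalar step-size $h$, we have
$$2h\big(f(\boldsymbol x_t)-f(\boldsymbol x^*)\big)\le\|\boldsymbol x_t-\boldsymbol x^*\|_2^2-\|\boldsymbol x_{t+1}-\boldsymbol x^*\|_2^2+h^2.$$
Summing with $h=\sqrt{d/T}$ shows that the best iterate has error at most $\sqrt{d/T}$. With Theorem 2, this proves part 1.

If $C$ is large and $K\ge Cd\ln d$, then $\ln(46\sqrt{d(K+1)})\le K/(6d)$. The prefactors in both theorems can then be absorbed into the exponentials, which proves part 2.

For part 3, apply Theorem 2 along any subsequence on which $K_T$ is bounded. If $K_T\to\infty$, apply Theorem 3 with $\min\{K_T,\lfloor\sqrt T\rfloor\}$ resets.

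For part 4, substitute $K=\lfloor\frac1{26}ad\ln T\rfloor$ in Theorem 2 and $K=\lfloor4ad\ln T\rfloor$ in Theorem 3. ∎

## 7. Lower Bound Analysis with Momentum

*Proof of Theorem 6.* Put
$$p=\Big\lfloor\frac{d-1}2\Big\rfloor\ge\frac d4,\qquad N=\Big\lfloor\frac Tp\Big\rfloor,\qquad\kappa=\frac1{300HB^2},\qquad\delta=\frac\kappa{8B^4\sqrt N}.$$
For a pair $(u,v)$ with $r=u-v$, define
$$G(u,v)=\max\{\kappa|r|+\delta(1-v),\ \ 2\kappa|r|-2B^2\delta(1-v)\}.$$
Choose $p$ disjoint pairs among the first $d-1$ coordinates, and let
$$f(\boldsymbol x)=\max_{j\le p}G(u_j,v_j)+\tfrac12(1-x_d).$$
The oracle selects the first maximizing pair, uses its first active branch, and differentiates $|r|$ as $\operatorname{sgn}r$. On the selected pair, the gradient is $(\omega,\nu-\omega)$, and there are two cases.

- A *forward* step has $\omega=\kappa\operatorname{sgn}r$ and $\nu=-\delta$. It occurs only if $|r|\le w:=6B^2\delta/\kappa$.
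- A *backward* step has $\omega=2\kappa\operatorname{sgn}r$ and $\nu=2B^2\delta$.

In both cases $|\nu|\le\kappa/(4B^2)$, and $\frac12\le\|\boldsymbol g\|_1\le1$. The minimum of $f$ is $0$, attained at $(1,\dots,1)$, and $f\ge\delta(1-v_j)$ for every $j$.

Fix a sequence (3) and a pair selected at most $N$ times. It suffices to prove that this pair always has $v_t\le1/2$. Every point of the convex hull then has error at least
$$\frac\delta2\ge\frac{1}{9600HB^6}\sqrt{d/T}.\tag{8}$$

**Motion across the valley.** Write the pair's momentum as $(\bar\omega_t,\bar\nu_t-\bar\omega_t)$. Both entries have absolute value at most $3\kappa B$, and $|\bar\nu_t|\le\kappa/(4B)$. In particular, one step changes $v$ by at most $1/200$.

During an excursion, each new gradient pushes $u$ and $v$ toward each other. After a crossing $s$, the outward part of each momentum entry at step $t$ of that excursion is therefore at most $3\kappa B(1-1/B)^{t-s}$. Clipping only shortens the move of a coordinate. So the excursion has height at most $\Lambda\eta_s$, where $\Lambda=3\kappa B^2$. The very first excursion has height $0$.

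With $\bar\eta=2H$, we have $\Lambda\bar\eta=1/50$. Truncating an excursion does not increase its height, so Lemma 7 applies on every time interval. In particular, $|r_t|\le1/50$ always.

Suppose that $v$ first exceeds $1/2$ at time $t_1$, and let $t_0<t_1$ be the last earlier time with $v_{t_0}\le0$. Between these times the pair stays in the interior of the square and is not clipped. By (4) and Lemma 7,
$$\frac12<v_{t_1}-v_{t_0}\le\frac4{50}-\sum_{t=t_0}^{t_1-1}\mu_t\bar\nu_t.\tag{9}$$

**Motion along the valley.** Expand $-\sum\mu_t\bar\nu_t$ into the contributions of individual gradients. Since $\mu_t\le H$ is non-increasing:

- the momentum inherited at $t_0$ contributes at most $H\kappa/4$;
- a forward step $s$ contributes at most $B\delta\mu_s$;
- a backward step $s$ contributes at most $-2B\delta\mu_s$.

List the pair's selections in $[t_0,t_1)$ in order. A backward step cancels the contributions of any forward steps among the next two selections. The first two selections and the inherited momentum contribute at most $2B\delta H+H\kappa/4<0.01$. Every remaining forward step is the last of three consecutive forward selections $s_1<s_2<s_3$.

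For such a triple, $\bar\omega_{s_2}=\beta'\bar\omega_{s_1}\pm\pi_{s_2}\kappa$ with $\beta'\in[0,1]$. Hence $|\bar\omega_{s_j}|\ge\kappa/(2B)$ for some $j\in\{1,2\}$. From $s_j$ until just before $s_{j+1}$, the pair's momentum is a non-negative multiple of its value at $s_j$. By (4) and $|\bar\nu_{s_j}|\le\kappa/(4B)$, the variable $r$ moves monotonically from time $s_j$ to time $s_{j+1}$. Its first move has length at least $\eta_{s_j}\kappa/(4B)$. Both endpoints satisfy $|r|\le w$, so
$$\mu_{s_3}\le\eta_{s_j}\le8Bw/\kappa=48B^3\delta/\kappa^2.$$
There are at most $N$ such steps. Together they contribute at most
$$48NB^4\delta^2/\kappa^2=\frac3{4B^4}<0.05.$$
The right side of (9) is thus below $0.14$, a contradiction. ∎

**Smooth losses.** Finally, fix a deterministic method obeying Assumption 5 that sees only gradients. The oracle above returns the first active affine piece in a fixed order. Lower the $j$-th piece by $j\zeta$. For small $\zeta>0$, the returned piece becomes the unique active piece at each of the finitely many queries. Convolving with a sufficiently narrow smooth probability density of compact support preserves convexity, the bound $\|\nabla f\|_1\le1$, and the gradients at these queries. The run is therefore unchanged, and the loss changes by an arbitrarily small amount, uniformly. The slack between (8) and the constant $10^{-4}$ gives the bound of Theorem 6 for this $C^\infty$ loss.
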